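# Lightning Creation Games without Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lightning creation game of Avarikioti, Lizurej, Michalak and Yeo, each of $n$ users opens and closes payment channels unilaterally, and both endpoints pay $l$ for a channel. Recipients of payments follow a Zipf distribution with exponent $s$ over degree ranks. The star is known to be a Nash equilibrium when routing fees are low. We ask how far other topologies can extend this range. Suppose that fees are paid and earned at the same rate $b$, that $s$ is fixed, and that $n$ is large. For $s<1$, we prove that no network at all is an equilibrium when $5\le b/l\le\gamma n$, for a constant $\gamma>0$ depending on $s$. For $s=1$, the same holds when $5\le b/l\le\gamma\sqrt n/\ln^4n$. Explicit equilibria show that both ends of these intervals are tight up to constant factors, apart from the logarithms. For $s>1$, an equilibrium exists whenever $b/l$ exceeds a constant depending on $s$.

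## I. Introduction

Blockchains confirm few transactions per second. Payment channel networks (PCNs) such as the Lightning Network relieve this bottleneck by moving payments onto two-party channels. Users without a common channel pay each other through intermediaries, who charge a fee. Since channels are costly and users choose their own, the topology of a PCN is the outcome of a game.

Avarikioti, Lizurej, Michalak and Yeo [1] proposed a version of this game with two distinctive features. Both parties bear the cost of a channel, and users prefer to pay well-connected nodes, according to a Zipf law on degree ranks. They give conditions under which the star is stable, that is, a pure Nash equilibrium. They also study paths and circles, and bound the length of shortest paths through a hub in a stable network.

The star fails once routing is profitable enough for a leaf to become a second hub. What replaces it? In earlier models, where only the initiator pays for a channel, networks with several hubs take over [2], [3]. One would expect a study of further topologies to extend the results of [1] in the same way.

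We show that, over a wide range of parameters, it cannot. Let $l$ be the channel cost, let fees be paid and earned at the same rate $b$, fix the Zipf exponent $s$, and let the number $n$ of users be large. With positive constants $\gamma$ and $b_s$ depending only on $s$, we prove the following.

| Exponent | No network is stable if | Some network is stable if |
|---|---|---|
| $0\le s<1$ | $5\le b/l\le\gamma n$ | $b/l<2$ is fixed, or $b/l\ge n-1$ |
| $s=1$ | $5\le b/l\le\gamma\sqrt n/\ln^4n$ | $b/l<2$ is fixed, or $b/l\ge5\sqrt n$ |
| $s>1$ | no claim | $b/l\ge b_s$ |

The obstruction is a conflict between two incentives. To deter a new hub, a typical user needs on the order of $b/l$ channels to competing intermediaries. That user has little reason to pay for so many interchangeable routes. The conflict can be resolved only if a small set of recipients attracts about half of the demand.

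Our contributions are the following:

- We prove *non-existence of equilibria* in the ranges above. The proofs cover all graphs and account for the changes in ranks caused by a deviation. They also apply when users pay fees at a lower rate than they earn them.
- We construct *equilibria with several hubs* for $s\ge1$. Together with the star and the complete graph, they show that the ranges are nearly tight and that the behaviour changes at $s=1$.

## II. The Model

We use the game of [1, Section IV].

### A. Payment channel networks

A network is a simple undirected graph $G$ on a set $V$ of $n$ users. We write $N(v)$ for the neighbours of $v$, $N[v]=N(v)\cup\{v\}$, and $d(v,w)$ for distance. Let $B(v)$ be the set of nodes within distance two of $v$, and let $c(v,w)$ be the number of common neighbours of $v$ and $w$.

### B. Transaction distribution

For $s\ge0$ and $k\ge1$, put
$$H=\sum_{i=1}^{n-1}i^{-s},\qquad z_k=\frac{k^{-s}}{H},\qquad P(x)=\sum_{1\le k\le\min\{x,n-1\}}z_k,\qquad Q=1-P .$$

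A sender $v$ ranks the other nodes by their degree in $G-v$, and tied nodes share their probabilities equally. Suppose that in $G-v$ exactly $i$ nodes have larger degree than $w$, and exactly $j$ have degree at least that of $w$. We call $(i,j)$ the *rank counts* of $w$ for $v$. Then $v$ pays $w$ with probability
$$p_{v,w}=z(i,j):=\frac{z_{i+1}+\dots+z_j}{j-i}.$$
We set $p_{v,v}=0$ and $p_v(S)=\sum_{w\in S}p_{v,w}$.

This is the rule described in [1, Section II-B]. Some calculations in [1] rank by degree in $G$ instead; we use $G-v$ throughout.

### C. Utility and stability

Let $\sigma(v,w)$ count the shortest $v$–$w$ paths, and let $\sigma_u(v,w)$ count those with $u$ as an inner node. For connected $G$, define
$$R_u=\sum_{v\ne w}p_{v,w}\frac{\sigma_u(v,w)}{\sigma(v,w)},\qquad F_u=\sum_{w\neq u}p_{u,w}\,(d(u,w)-1),$$
where the first sum is over ordered pairs. For parameters $a,b,l>0$, the utility of $u$ is
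$$\mathcal U_u=bR_u-aF_u-l\deg(u).$$
It is $-\infty$ if $G$ is disconnected. The case $a=b$ arises when all users send at the same rate and an intermediary receives the fee that the sender pays. **From now on we rescale so that $l=1$.**

As in the analysis of the star in [1], a *deviation* of $u$ replaces $N(u)$ by any subset of $V\setminus\{u\}$, without the consent of other users. Ranks are then recomputed. A network is *stable* if no deviation strictly benefits the deviating user.

Stable networks are connected, since any user can connect to everyone. A deviation of $u$ does not change $p_u$, which depends only on $G-u$.

## III. Non-existence of stable networks

In this section $0\le s\le1$, $b\ge5$, and $a\le\kappa b$ for a fixed $\kappa\ge1$. We take $n$ sufficiently large. Since $H\ge\ln n$, we have $P(x)\le x/\ln n$, and in particular $z_1=o(1)$.

### A. Properties of stable networks

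We first record how the transaction distribution responds to changes in the graph.

**Lemma 1.** *Every network has the following properties.*

1. *$p_v(S)\le P(|S|)$ for all $v$ and $S$.*
2. *Suppose a change of network turns the rank counts $(i,j)$ of $w$ for $v$ into $(i',j')$, and $p$ into $p'$. If $i'\le i$ and $j'\le j$, then $p'_{v,w}\ge p_{v,w}$. If $i'\le i+1$ and $j'\le j+1$, then $p'_{v,w}\ge p^-_{v,w}:=z(i+1,j+1)$. Moreover,*
$$p_{v,w}/2\le p^-_{v,w}\le p_{v,w},\qquad \sum_{w\ne v}(p_{v,w}-p^-_{v,w})\le z_1 .$$
3. *There is a probability distribution $\pi$ on $V$ such that $\pi(S)\le P(|S|)$ for all $S$, and $p_{v,w}\ge\pi_w$ whenever $w\notin N[v]$.*

*Proof.* The vector $p_v$ is the average of the Zipf distributions obtained from all ways of breaking ties. This gives (1).

The sequence $z_k$ is nonincreasing, so $z(i,j)$ is nonincreasing in both arguments. Also, $z_{k+1}\ge z_k/2$ and $\sum_wp^-_{v,w}=z_2+\dots+z_n\ge1-z_1$. This gives (2).

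For (3), let $(i^*,j^*)$ be the rank counts of $w$ computed in $G$ itself, and put $\pi_w=z(i^*,j^*)/(1+z_n)$. These numbers sum to one, and the bound on $\pi(S)$ follows as in (1). If $w\notin N[v]$, deleting $v$ preserves the degree of $w$ and raises no degree. Hence $i\le i^*$ and $j\le j^*$, so $p_{v,w}\ge\pi_w$. ∎

The next lemma expresses that no user gains by entering the routing market. Let $G^u$ be the network obtained from $G$ by joining $u$ to every other node.

**Lemma 2.** *Let $G$ be stable. Let $G'$ arise by adding channels at $u$, and let $p'$ be its transaction distribution. Then*
$$\sum_{(v,w)}\frac{p'_{v,w}}{1+c(v,w)}\le R_u+\frac nb ,\tag{1}$$
*where the sum is over ordered pairs of distinct nonadjacent nodes in $N_{G'}(u)$, and $c$ and $R_u$ refer to $G$. If $G'=G^u$, then $p'_{v,w}\ge p^-_{v,w}$ for all distinct $v\ne u$ and $w\notin N[u]$.*

*Proof.* In $G'$, the node $u$ lies on at least a fraction $1/(1+c(v,w))$ of the shortest paths of each such pair. Its own fees do not increase, and it pays for fewer than $n$ new channels. Stability gives (1).

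In passing from $G-v$ to $G^u-v$, a node $w\notin N[u]$ gains one edge, and every node other than $u$ gains at most one. So each rank count of $w$ grows by at most one, and Lemma 1(2) applies. ∎

Call a set of nodes *close* if its pairwise distances in $G$ are at most four. A shortest path contains at most five nodes of a close set.

**Lemma 3.** *Let $G$ be stable.*

1. *Every close set $X$ satisfies $\sum_{v\in X}R_v\le5n$ and $\sum_{v\in X}\deg(v)\le14\kappa bn$.*
2. *Some close set $X$ satisfies $|V\setminus X|\le\min\{n/2,\ 24+9n/(4b)\}$.*
3. *At least $n/4$ nodes $u$ satisfy both $R_u\le40$ and $\deg(u)\le112\kappa b$.*

*Proof.* (1) The total demand $\sum_{v,w}p_{v,w}$ is $n$, which gives the first bound.

For the second, take a breadth-first search tree $T$ of $G$ rooted at some $\rho\in X$. Let $v\in X$ close all its channels outside $T$. Its new distance to any $w$ is at most $d(v,\rho)+d(\rho,w)\le d(v,w)+8$, and it loses at most its whole revenue. Thus
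$$\deg(v)\le\deg_T(v)+8a+bR_v .$$
Summing over $X$ gives at most $2n+8\kappa bn+5bn\le14\kappa bn$.

(2) Choose $u$ with minimum $R_u$. Let $p'$ and $\pi'$ be the distributions belonging to $G^u$, and put $A_v=V\setminus(B(v)\cup\{u\})$. Nodes of $A_v$ have no common neighbour with $v$ in $G$, so Lemma 2 gives
$$\sum_{v\ne u}p'_v(A_v)\le R_u+n/b.\tag{2}$$

We claim that $R_u\le n/50$. Suppose not. Each $B(v)$ is close, so part (1) and the minimality of $R_u$ give $|B(v)|<250$. Hence $p'_v(A_v)\ge1-P(250)=1-o(1)$, and inequality (2) yields $R_u>3n/4$.

A shortest path contains at most three nodes of any $N[v]$, so $|N[v]|\,R_u\le3n$. All degrees are therefore at most two, and $G$ is a path or a circle. An endpoint of a path has zero revenue. In a circle, every shortest path has fewer than $n/2$ inner nodes, so $R_u<n/2$. Both cases are contradictions, which proves the claim.

Let $X=\{v\ne u:p'_v(A_v)<4/9\}$. For $v\in X$, Lemma 1(3) gives $\pi'(B(v))\ge5/9-z_1>1/2$. Any two of these balls intersect, so $X$ is close. By inequality (2),
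$$|V\setminus X|\le1+\tfrac94(R_u+n/b)\le1+0.495n\le n/2 .$$
Part (1) now gives $R_u\le10$. Substituting this in the first inequality gives the other bound.

(3) By part (1), each of the two conditions fails for at most $n/8$ nodes of this set $X$. ∎

### B. Bounded fees

We first treat fees that do not grow with $n$. Here we compare entry with the closing of a single channel.

**Theorem 1.** *For every $b_0\ge5$ and all sufficiently large $n$, no network is stable if $0\le s\le1$, $5\le b\le b_0$ and $a\le b$.*

*Proof.* Suppose that $G$ is stable. Error terms may depend on $b_0$. Define
$$q_0(v)=p_v(V\setminus B(v)),\qquad q_1(v)=p_v(\{w\notin N[v]:c(v,w)=1\}),$$
$$\Phi(v)=\sum_{w\notin N[v]}\frac{p_{v,w}}{1+c(v,w)} .$$

**Entry.** Take $u$ as in Lemma 3(3) and apply Lemma 2 to $G^u$. For each sender $v\ne u$, the recipients in $N[u]$ have probability at most $P(112b_0+1)=o(1)$. On the other recipients, replacing $p$ by $p'$ loses at most $z_1=o(1)$ in total. Since $\Phi(u)\le1$, we obtain
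$$\sum_vb\,\Phi(v)\le n+o(n).\tag{3}$$

**Closing a channel.** Let $t(v)$ be the number of channels at $v$ that lie on a cycle of length four. If $w\ne v$ and $c(v,w)\ge2$, then $c(v,w)\le t(v)$. We claim that
$$t(v)\le2b\big(p_v(N(v))+q_0(v)+q_1(v)+R_v\big).\tag{4}$$

Let $v$ close one such channel $e=vy$. Its distance to $w$ grows by at most two. It grows only if $w$ belongs to the set $W_e$ of nodes for which every shortest path from $v$ starts with $e$. The sets $W_e$ are disjoint, and none contains a non-neighbour $w$ with $c(v,w)\ge2$.

Let $R_{v,e}$ be the part of $R_v$ contributed by paths using $e$. A path through $v$ uses two of its channels, so $\sum_eR_{v,e}\le2R_v$.

Closing $e$ reduces $R_v$ by at most $R_{v,e}$. To see this, consider a shortest $x$–$w$ path that has $v$ as an inner node and avoids $e$. It remains shortest, and $\sigma(x,w)$ does not increase. Also $w\ne y$, since otherwise the path would end with $e$. Thus $w$ keeps its degree while no degree rises, and $p_{x,w}$ does not decrease by Lemma 1(2).

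Stability therefore gives $1\le2a\,p_v(W_e)+bR_{v,e}$. Summing over $e$ proves (4).

**Revenue of small nodes.** Let $Z=\{v:q_0(v)<1/2\}$. Every $v\in Z$ has $\pi(B(v))>1/2$, so $Z$ is close. Put $D=(\ln n)^{1/4}$ and $L=\{v\in Z:\deg(v)\le D\}$.

By Lemma 3(1), $|Z\setminus L|=o(n)$, and only $o(n)$ nodes have more than $D$ neighbours in $Z$. Every other sender reaches at most $D^2$ recipients by two-edge paths through $L$, and $P(D^2)=o(1)$. Pairs at distance two thus contribute $o(n)$ to $\sum_{v\in L}R_v$. A longer shortest path contains at most five nodes of $L$, so
$$\sum_{v\in L}R_v\le5\sum_vq_0(v)+o(n).\tag{5}$$

**Combining the bounds.** Define
$$\Psi(v)=b\,\Phi(v)-\tfrac7{12}\,b\,q_0(v)+\tfrac7{60}\,bR_v\,\mathbf 1[v\in L].$$
By (3) and (5), $\sum_v\Psi(v)\le n+o(n)$. Since $\Phi\ge q_0$, we have $\Psi\ge0$ everywhere, and $\Psi(v)\ge5b/24\ge25/24$ for $v\notin Z$.

Now let $v\in L$. Put $\eta=b(q_0(v)+q_1(v))\in[0,b]$ and $M=1+2\eta+2bR_v$. Since $p_v(N(v))=o(1)$, inequality (4) gives $1+t(v)\le M+o(1)$. Non-neighbours sharing at least two neighbours with $v$ have total probability $1-\eta/b-o(1)$. Consequently,
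$$\begin{aligned}
\Psi(v)&\ge\frac{5\eta}{12}+\frac{b-\eta}{M}+\frac7{60}\,bR_v-o(1)\\
&=\frac{3\eta}{10}-\frac7{120}+\frac{b-\eta}{M}+\frac{7M}{120}-o(1)\\
&\ge\frac{3\eta}{10}-\frac7{120}+2\sqrt{\frac{7(b-\eta)}{120}}-o(1).
\end{aligned}$$
Apart from the error term, the last expression is concave in $\eta$. At $\eta=0$ it is at least $2\sqrt{7/24}-7/120>1.02$, and at $\eta=b$ it exceeds $1.4$.

Hence $\Psi(v)\ge1.02-o(1)$ for all but $o(n)$ nodes. This contradicts $\sum_v\Psi(v)\le n+o(n)$. ∎

### C. Large fees

When $b$ grows with $n$, the neighbours of a user can receive a substantial share of its payments. The next theorem shows how large that share must be.

**Theorem 2.** *For every $\kappa\ge1$ there is a constant $C$ such that the following holds for all sufficiently large $n$. Let $0\le s\le1$, $0<\varepsilon\le1/C$, $b\ge\varepsilon^{-4}$ and $a\le\kappa b$. If a stable network exists, then*
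$$P(2b/\varepsilon^4)\ge\frac1{2\kappa}-C\varepsilon .$$

*Proof.* Let $G$ be stable. Implicit constants depend only on $\kappa$, and we take $C\ge112\kappa$. We may assume that $P(2b/\varepsilon^4)<1/2$, which implies $n>2b/\varepsilon^4$.

Put $D=b/\varepsilon$. Let $L$ consist of the nodes of degree at most $D$ in the close set of Lemma 3(2). By Lemma 3, $|V\setminus L|=O(\varepsilon n)$.

Call an ordered pair $(v,w)$ *thin* if $w\notin N[v]$ and $c(v,w)<\varepsilon b$. This includes all pairs at distance at least three. Let $\tau(v)$ be the total probability of thin pairs with sender $v$.

**Step 1: thin pairs are rare.** We show that
$$\sum_{v\in L}\tau(v)=O(\varepsilon n).\tag{6}$$

Call a node *light* if its degree is at most $D+2$. A light node lies in at most $D+3$ closed neighbourhoods. Averaging over the nodes of Lemma 3(3), we find one, $u$, such that the light nodes in $N[u]$ receive total demand at most $4(D+3)=O(\varepsilon n)$. The node $u$ is itself light, and as a sender it contributes at most one to (6). Furthermore,
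$$R_u+n/b\le40+n/b=(1+O(\varepsilon))\,n/b.\tag{7}$$

For senders $v\in L\setminus\{u\}$, two classes of recipients remain. We use a separate deviation for each.

- If $w\notin N[u]$, we use $G^u$. Lemmas 1 and 2 give $p'_{v,w}\ge p_{v,w}/2$.
- If $w\in N(u)$ is not light, we let $u$ add channels only to the nodes of $L\setminus N[u]$. With $v$ deleted, the degree of $w$ is unchanged and exceeds $D+1$. Every node other than $u$ whose degree changes ends with degree at most $D+1$. So each rank count of $w$ grows by at most one, and again $p'_{v,w}\ge p_{v,w}/2$.

In either class, both $v$ and $w$ are adjacent to $u$ after the deviation. By (1) and (7), the thin pairs of each class have total probability at most $2(1+\varepsilon b)(40+n/b)=O(\varepsilon n)$. This proves (6).

**Step 2: deterring entry requires many channels.** Keep the same $u$, and let $\pi'$ be the distribution of Lemma 1(3) for $G^u$. Call $y\in N(v)$ a *wide neighbour* of $v$ if $\pi'(N(y)\setminus\{v\})\ge\varepsilon^2$. Let $h(v)$ count the wide neighbours of $v$.

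For $v\in L\setminus\{u\}$, put $A=V\setminus(N[v]\cup\{u\})$ and $\mu=\pi'(A)$. Then $\mu\ge1-P(D+2)\ge1/2$, and
$$\sum_{w\in A}\pi'_w\,c(v,w)=\sum_{y\in N(v)}\pi'(N(y)\cap A)\le\mu h(v)+\varepsilon b .$$
The Cauchy–Schwarz inequality gives
$$\sum_{w\in A}\frac{\pi'_w}{1+c(v,w)}\ge\frac{\mu^2}{\mu+\mu h(v)+\varepsilon b}\ge\frac1{2(1+h(v)+2\varepsilon b)} .$$

In $G^u$, the node $v$ pays each $w\in A$ with probability at least $\pi'_w$. By (1) and (7), the right-hand sides sum over $L\setminus\{u\}$ to at most $(1+O(\varepsilon))n/b$. There are $(1-O(\varepsilon))n$ terms, so a second use of Cauchy–Schwarz yields
$$\sum_{v\in L}h(v)\ge\big(\tfrac12-O(\varepsilon)\big)bn.\tag{8}$$

**Step 3: these channels can be replaced by a few.** Fix $v\in L$ and put $k=\lceil\varepsilon^{-3}\rceil$. Then $k\le2\varepsilon b$ and $(1-\varepsilon^2)^k\le e^{-1/\varepsilon}\le\varepsilon^2$.

Let $S$ consist of $k$ independent samples from $\pi'$, and let $S'$ consist of $k$ independent uniform samples from $N(v)$. The node $v$ opens any missing channels to $S\setminus\{v\}$. It then closes its channel to every wide neighbour that lies outside $S\cup S'$ and has a neighbour in $S\setminus\{v\}$.

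A wide neighbour has no neighbour in $S\setminus\{v\}$ with probability at most $\varepsilon^2$. The expected decrease in $\deg(v)$ is therefore at least
$$h(v)-\varepsilon^2D-3k\ge h(v)-7\varepsilon b.$$

Every former neighbour remains within distance two of $v$, so each distance from $v$ grows by at most one. If $w\notin N[v]$ and $(v,w)$ is not thin, each sample in $S'$ is a common neighbour with probability at least $\varepsilon b/D=\varepsilon^2$. The distance to such a $w$ thus grows with probability at most $\varepsilon^2$. The expected increase in $F_v$ is at most $p_v(N(v))+\tau(v)+\varepsilon^2$.

Whatever happens to the ranks, $v$ loses at most $bR_v$ in revenue. No outcome of the sampling benefits $v$, so taking expectations gives
$$h(v)\le\kappa b\big(p_v(N(v))+R_v+\tau(v)\big)+O(\varepsilon b).\tag{9}$$

**Step 4: their value comes from few recipients.** We show that
$$\sum_{v\in L}\big(p_v(N(v))+R_v\big)\le nP(2b/\varepsilon^4)+O(\varepsilon n).\tag{10}$$

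Split $\sum_{v\in L}R_v$ according to the sender $x$ and recipient $w$. Since $L$ is close, a pair contributes at most $5p_{x,w}$. Senders outside $L$ contribute $O(\varepsilon n)$. By (6), so do thin pairs with a sender in $L$. Adjacent pairs contribute nothing.

Each remaining pair has $x\in L$, $d(x,w)=2$ and $c(x,w)\ge\varepsilon b$. It contributes $p_{x,w}\,c_L(x,w)/c(x,w)$, where $c_L$ counts common neighbours in $L$. As $\sum_wc_L(x,w)\le D^2$, the set
$$W_x=\{w\notin N[x]:c_L(x,w)\ge\varepsilon^2b\}$$
has at most $b/\varepsilon^4$ elements. For the remaining pairs with $w\notin W_x$, the ratio $c_L/c$ is at most $\varepsilon$. So the remaining pairs with sender $x$ contribute at most $p_x(W_x)+\varepsilon$.

By Lemma 1(1), $p_x(W_x)+p_x(N(x))\le P(2b/\varepsilon^4)$. Summing over $x\in L$ proves (10).

Finally, sum (9) over $L$ and use (6), (8) and (10). This gives $\frac12\le\kappa P(2b/\varepsilon^4)+O(\varepsilon)$, as required. ∎

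Combining the two theorems gives the ranges stated in the introduction.

**Theorem 3.** *Fix $0\le s\le1$ and $\kappa\ge1$. There are constants $b_1,\gamma>0$ such that, for all sufficiently large $n$, no network is stable if $a\le\kappa b$ and*
$$b_1\le b\le\begin{cases}\gamma n&\text{if }s<1,\\ \gamma\,n^{1/(2\kappa)}/\ln^4n&\text{if }s=1.\end{cases}$$
*For $\kappa=1$ one can take $b_1=5$.*

*Proof.* Put $\varepsilon_0=1/(4\kappa C)$ and $b_1=\varepsilon_0^{-4}$. Suppose that a stable network exists with $b\ge b_1$. Theorem 2 gives $P(2b/\varepsilon_0^4)\ge1/(4\kappa)$.

For $s<1$ we have $P(x)\le\frac1{1-s}\big(\frac x{n-1}\big)^{1-s}$, so $b=\Omega(n)$.

For $s=1$ we have $P(x)\le(1+\ln x)/\ln n$ for $x\ge1$. Hence $b=\Omega(n^{1/(4\kappa)})$, and so $b\ge\ln^4n$. We may therefore apply Theorem 2 again with $\varepsilon=1/\ln n$. It gives
$$1+\ln(2b\ln^4n)\ge\frac{\ln n}{2\kappa}-C,$$
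that is, $b=\Omega(n^{1/(2\kappa)}/\ln^4n)$.

When $\kappa=1$, Theorem 1 covers $5\le b\le\varepsilon_0^{-4}$. ∎

## IV. Stability of hub topologies

In this section $a=b$. We construct stable networks on both sides of the ranges in Theorem 3.

### A. Best responses to a hub network

The *$r$-hub network* has $r$ hubs, each adjacent to every other node, and no further edges. Its other nodes are *leaves*. It is also known as a complete split graph, and for $r=1$ it is the star. Define
$$f(r)=\frac{Q(r)}r+\frac{Q(r-1)}{n-r}.$$
The second term is the average of $z_r,\dots,z_{n-1}$, so it is at most $z_r$.

**Lemma 4.** *Let $k\ge1$, $k+2\ge3^s$ and $3k+3\le n-1$. Suppose that $G-u$ is the $k$-hub network with $m=n-1-k$ leaves, and that $u$ is adjacent to $j$ hubs and $i$ leaves. Then*
$$\mathcal U_u\le-b+j\Big(\frac{bP(k)}k-1\Big)+i\big(bf(k+1)-1\big),\tag{11}$$
*with equality for $(j,i)=(k,0)$ and $(j,i)=(k,m)$.*

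*Proof.* We may assume $i+j\ge1$. The node $u$ pays each hub with probability $P(k)/k$ and each leaf with probability $Q(k)/m$. Hence
$$F_u\ge1-jP(k)/k-iQ(k)/m,$$
with equality if $j\ge1$.

Let $I$ be the set of leaves adjacent to $u$. Since $G-u$ has diameter two, $u$ forwards only payments between nodes of $I$, and it receives a share $1/(k+1)$ of each. It suffices to show that $p_v(I)\le Q(k+1)$ for every $v\in I$, with equality if $i=m$.

In $G-v$, leaves have degree at most $k+1$, and hubs have degree at least $n-3>k+1$. If $i\ge k+3$, then $u$ also has larger degree than every leaf. The leaves then have total probability exactly $Q(k+1)$. This case includes $i=m$, where it gives equality.

If $i\le k+2$, then $I\setminus\{v\}$ has at most $k+1$ nodes, all ranked below the hubs. Therefore
$$p_v(I)\le P(2k+1)-P(k)=Q(k+1)+z_{k+1}-Q(2k+1).$$
Finally, $Q(2k+1)\ge(k+2)z_{3k+3}=(k+2)3^{-s}z_{k+1}\ge z_{k+1}$. ∎

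### B. Stable networks outside the gap

The lower end of the gap is matched by the star. The following is an asymptotic form of the star analysis in [1, Theorem 8]. We include a proof for the ranking rule used here.

**Theorem 4.** *Fix $0\le s\le1$ and $a=b<2$. The star is stable for all sufficiently large $n$.*

*Proof.* Any change by the centre disconnects the network. For a leaf, apply Lemma 4 with $k=1$. Its current utility is $-b-1+bz_1$.

Since $f(2)\le Q(2)/2+z_2\le1/2$, the coefficient of $i$ in (11) is at most $-\delta$, where $\delta=1-b/2>0$. This rules out all deviations with $j=1$, and those with $j=0$ and $i\ge1/\delta$.

If $j=0$ and $i=1$, then $R_u=0$ and $F_u\ge1-z_1$, so the leaf gains nothing. If $j=0$ and $2\le i<1/\delta$, then $R_u\le iP(i)=o(1)$ and $F_u\ge1-P(i)$. The utility is then at most $-b-2+o(1)$. ∎

At the upper end, hub networks become stable once the hubs attract slightly more than half of the demand.

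**Theorem 5.** *Let $a=b$.*

1. *For every $s\ge0$, the complete graph is stable if $b\ge n-1$.*
2. *For $s=1$ and all sufficiently large $n$, some hub network is stable whenever $5\sqrt n\le b<n-1$.*
3. *For every $s>1$ there is a constant $b_s$ such that, for all sufficiently large $n$, some hub network is stable whenever $b_s\le b<n-1$.*

*Proof.* If $G-u$ is complete, then $p_u$ is uniform and $u$ forwards nothing. Each channel it closes saves $1$ and costs at least $b/(n-1)$ in fees. This proves (1).

For (2) and (3), put $r_1=\lfloor(n-1)/3\rfloor$. We first choose $r_0\ge3^s$ such that
$$P(r)\ge rf(r)\qquad\text{for }r_0\le r\le r_1.\tag{12}$$

If $s=1$, take $r_0=\lceil2\sqrt n\rceil$. We have $rf(r)\le Q(r)+rz_r=Q(r)+1/H$. The estimates $\sum_{i\le r}1/i\ge\ln r+1/2$ and $H\le\ln n+1$ give
$$P(r)-Q(r)\ge\frac{\ln(r^2/n)}H\ge\frac{\ln4}H>\frac1H,$$
which proves (12). Also, $1/f(r_0)\le r_0/Q(r_0)=(4+o(1))\sqrt n$.

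If $s>1$, take a constant integer $r_0\ge3^s$ with $\sum_{i\ge r_0}i^{-s}\le1/3$. For $r_0\le r\le r_1$ we have $Q(r-1)\le1/3$ and $r/(n-r)\le1/2$. Hence $rf(r)\le1/2\le P(r)$, which proves (12). Also,
$$1/f(r_0)\le r_0/z_{r_0+1}\le b_s:=r_0(r_0+1)^s\sum_{i\ge1}i^{-s}.$$

In both cases the hypothesis on $b$ gives $bf(r_0)\ge1$. On the other hand, $b<n$ implies $bf(r_1)=O(Q(r_1-1))=o(1)$. So there is an integer $r$ with $r_0\le r<r_1$ and
$$bf(r+1)\le1\le bf(r).$$

We claim that the $r$-hub network is stable. Lemma 4 applies to each leaf with $k=r$ and to each hub with $k=r-1$. In both cases (12) gives
$$bP(k)/k\ge bP(r)/r\ge bf(r)\ge1,$$
so $j=k$ maximises the right-hand side of (11). The coefficient of $i$ is nonpositive for a leaf and nonnegative for a hub. The maximum is thus attained at $(k,0)$ for a leaf and at $(k,m)$ for a hub. These are their current strategies, and (11) is an equality there. ∎

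## V. Related work

Network creation games were introduced by Fabrikant et al. [4]. The deviation to a breadth-first search tree in Lemma 3 is a standard tool in that literature; see Albers et al. [5]. The sampling in Theorem 2 is the usual random construction of a hitting set.

For PCNs, Avarikioti, Scheuner and Wattenhofer [2] and Avarikioti, Heimbach, Wang and Wattenhofer [3] study uniform demand with channels paid for by their initiator. Both find complete bipartite equilibria beyond the range of the star. Theorem 3 includes uniform demand as the case $s=0$, so the contrast with [3] comes from who pays for a channel and who may close it. Lemma 2 extends to arbitrary networks the deviation by which a leaf challenges the centre of a star in [1] and [3]. We know of no earlier result that excludes all networks in the game of [1].

In economics, Goyal and Vega-Redondo [6] study link formation driven by intermediation rents. Closest in spirit to our results is the work of in 't Veld, van der Leij and Hommes [7] on interbank markets. They show that core–periphery networks are not unilaterally stable when banks are homogeneous, but can form when banks differ in size. That instability result concerns one family of networks under different payoffs. Ours covers every graph and quantifies the concentration of demand needed to restore stability.

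## VI. Conclusion and Future Work

For $s\le1$, $a=b$ and large $n$, the star is stable for fixed fees below twice the channel cost. From five times the channel cost onwards, no topology is stable until fees reach order $n$ for $s<1$, or order $\sqrt n$, up to logarithms, for $s=1$. In this gap every network admits a profitable deviation, so improvement dynamics never terminate. For $s>1$, all fees above a constant admit an equilibrium.

Three questions remain open. First, we have not settled the interval $2\le b<5$ for $s\le1$, so we do not know whether equilibria disappear exactly when the star does. Second, our bounds for $s=1$ differ by a factor of order $\ln^4n$. Third, our proofs use the unilateral deviations of [1]. They do not apply when a user may refuse a new channel, and it would be interesting to classify the networks that are stable under that rule.
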